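# The Minimal Truncation Time for Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how early exploration can stop in linear contextual bandits with $K$ arms, i.i.d. $d$-dimensional contexts and Gaussian noise. We study the rule that picks arms at random up to a truncation time $S$ and then acts greedily on ridge estimates. Its probability of failing to learn is shown to be $\exp(-\Theta(S+d))$: up to constants, one covariate is worth one round of exploration. The upper bound holds for a broad class of subgaussian contexts, which may be entirely discrete and contain an intercept, and for all arm parameters outside a set of exponentially small Gaussian measure. The lower bound holds for binary covariates with an intercept. Consequently, $O(\log T)$ rounds of exploration give the optimal average regret $d\log T$ however large $d$ is, and none are needed once $d\ge C\log T$. For fixed $d$ and continuous covariates, we also find the exact critical truncation time and the regret exponent below it.

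**Keywords:** stochastic linear bandits, greedy algorithm, truncation time, high dimension.

## 1. Introduction

In many applications of contextual bandits, notably in medicine, deliberately choosing an apparently inferior arm is costly, and one would like to stop doing so early. We study this question for stochastic linear bandits. At time $t$ one observes a context $X_t\in\mathbb R^d$ and selects one of $K$ arms, whose potential rewards are
$$Y_t^{(k)}=\theta_k'X_t+\epsilon_t^{(k)},\qquad k\in[K].\tag{1.1}$$

Goldenshluger and Zeevi [4] obtained regret of order $\log T$ by forcing exploration at sparse times throughout the horizon. Song and Zhou [15] showed that exploration can be confined to an initial period. Their Tr-LinUCB algorithm runs LinUCB until a truncation time $S$ and is greedy afterwards. For two arms and $d\le\log T/\log\log T$, a truncation time of order $d\log T$ gives the optimal regret $d\log T$. In general, their analysis requires $S\gtrsim d\log T+d^2\log(d\log T)$.

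At the other extreme, Bastani, Bayati and Khosravi [2] proved that $S=0$ suffices for two arms under *covariate diversity*. This condition requires a well-conditioned second moment matrix on every half-space through the origin, so an intercept already violates it. Without it, their guarantee starts from invertible design matrices, which takes at least $d$ rounds. Yet greedy rules do well on many real datasets [3]. These results leave open how small $S$ can be, and even whether it should increase with $d$.

### 1.1. Our contributions

First, we show that the required truncation time *decreases* with the dimension. With uniform exploration up to time $S$, the average regret is at most of order
$$S+d\log T+Te^{-c(S+d)}$$
for every $S\ge0$ and every fixed $K$ (Theorem 3.3). The contexts need no density, symmetry or diversity. The main case is $S\ll d$, where exploration stops long before the parameters can be estimated. In particular, Tr-LinUCB with $S=0$ has average regret $O(d\log T)$ when $d\ge C\log T$.

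Second, we prove matching lower bounds. Every admissible rule has average regret $\Omega(d\log(1+T/d))$, for every context distribution in our class and all large $d$ (Theorem 3.4). For binary covariates with an intercept, the truncated rule has regret at least $Te^{-C(S+d)}$ (Theorem 3.5). The transition therefore occurs at $S+d\asymp\log T$.

Third, for fixed $d$ we locate the transition exactly, at $S=\log T/J_*$ for an explicit constant $J_*$ (Theorem 3.7).

Our tail assumptions are stronger than those of [15]. Moreover, when $S<Cd$ our upper bound concerns *typical* parameters: an arbitrary bounded parameter plus a Gaussian perturbation of any fixed length. The algorithm does not know this distribution. We do not prove a worst-case bound in that range.

### 1.2. More on greedy algorithms

Greedy rules succeed when contexts are perturbed by Gaussian noise [6, 11, 13]. With one parameter per arm, [6, 13] also require a warm start. Kim and Oh [7] treat a shared parameter and a wide class of context densities. Singhvi, Zou and Bhattacharjee [12] prove that the posterior-mean greedy rule is Bayes optimal to first order for independent centered Gaussian arms and $T\asymp d$. None of these results covers model (1.1) with an intercept and discrete covariates.

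Banihashem et al. [1] bound the failure probability of greedy play without contexts. Slivkins, Xu and Zuo [14] characterize failure in structured bandits through "decoys", of which our traps in Subsection 3.4 are an analogue.

Our proofs borrow three ideas. Comparing least squares with a posterior mean goes back to Sternby [16] and Kumar [8]. The recursion in Lemma 4.2 is due to Lai and Wei [9]. The second moment calculations for random projections are in the spirit of Hall and Li [5]. The central new step is Lemma 4.3: in high dimension, a greedy rule that predicts well where it plays must predict well everywhere.

### 1.3. Outline and notations

Section 2 defines the problem, and Section 3 states the results. They are proved in Sections 4–6, with supporting proofs in the appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_M^2=v'Mv$. The symbols $P_X$ and $E_X$ integrate over a fresh context $X$ with everything else held fixed, and $\|f\|_2^2=E_Xf(X)^2$. Positive constants $c,C$ may change from line to line. They depend only on the quantities $K,L,\sigma,\lambda,\rho,\ell$ introduced below, and subscripts indicate further dependence.

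"With high probability" (w.h.p.) means with probability at least $1-Ce^{-cd}$, where the constants may also depend on auxiliary parameters already fixed. In proving such statements we may assume that $d$ is large.

## 2. Problem formulation and the truncated rule

In (1.1), let $K\ge2$. The contexts are i.i.d. copies of $X$, with $\Sigma=E[XX']$. The noises are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the contexts.

An admissible rule selects $A_t$ using the history $\mathcal F_{t-1}$, the context $X_t$ and independent randomization. It observes $Y_t=Y_t^{(A_t)}$, whose noise we denote by $\epsilon_t$. Its regret at $\theta=(\theta_1,\dots,\theta_K)$ is
$$R_T(\theta)=\sum_{t\le T}\mathbb E_\theta[r_t],\qquad r_t=\max_k\theta_k'X_t-\theta_{A_t}'X_t.$$

### 2.1. The truncated rule

Fix $\lambda>0$ and an integer $S\ge0$. Let $B_1,B_2,\dots$ be i.i.d. uniform on $[K]$.

1. (Arm selection) If $t\le S$, set $A_t=B_t$. Otherwise choose $A_t$ uniformly among the maximizers of $(\hat\theta^{(k)}_{t-1})'X_t$.
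2. (Estimation) Set $\hat\theta_t^{(k)}=(V_t^{(k)})^{-1}U_t^{(k)}$, where $V_t^{(k)}=\lambda I_d+W_t^{(k)}$ and
$$W_t^{(k)}=\sum_{s\le t:A_s=k}X_sX_s',\qquad U_t^{(k)}=\sum_{s\le t:A_s=k}X_sY_s.$$

For $S=0$ this is the plain greedy algorithm.

## 3. Regret analysis for the truncated rule

### 3.1. Assumptions

We impose two conditions on the contexts, for some $L\ge1$.

**(A.I)** $\|X\|\le L\sqrt d$ almost surely, $\Sigma\succeq I_d/L$, and $E\exp((v'X)^2/L^2)\le2$ for all unit vectors $v$.

**(A.II)** $P(X'MX\le\operatorname{tr}(M)/L)\le Le^{-\operatorname{tr}(M)/L}$ whenever $0\preceq M\preceq I_d$.

Condition (A.II) says that $X$ is unlikely to lie near a given subspace of large codimension. It excludes a subpopulation confined to a few coordinates of its own, on which the rule would face a separate low-dimensional problem.

**Lemma 3.1.** *Suppose that $\|X\|\le L_0\sqrt d$, $\|EX\|\le L_0$ and $\Sigma\succeq I_d/L_0$. Suppose also that $P(|f(X)-Ef(X)|>\tau)\le2e^{-\tau^2/L_0^2}$ for all $\tau>0$ and all convex 1-Lipschitz $f$. Then (A.I) and (A.II) hold, with $L$ depending only on $L_0$.*

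*Proof.* For (A.I), take $f(x)=v'x$. For (A.II), take $f(x)=\|x\|_M$, which satisfies $(Ef)^2\ge\operatorname{tr}(M)/L_0-2L_0^2$. Use $\tau=Ef/2$ when $\operatorname{tr}M$ is large. Otherwise (A.II) is trivial for large $L$. ∎

This concentration property holds for independent bounded coordinates, for independent blocks of bounded diameter, and for the uniform law on the sphere of radius $\sqrt d$ [10]. It survives adding an intercept. Thus centered binary and categorical covariates are allowed. Conditions (A.I) and (A.II) are also preserved, up to the value of $L$, by mixtures and by changes of density bounded above and below.

For $\ell\in(0,1]$, let $\mathcal U_\ell^{(k)}=\{x:\theta_k'x>\max_{j\ne k}\theta_j'x+\ell\}$, and define
$$\Theta_\ell=\Big\{\theta:\ \|\theta_k\|_\Sigma\le1/\ell,\ \ E\big[XX'\mathbf 1\{X\in\mathcal U_\ell^{(k)}\}\big]\succeq\ell\,\Sigma\ \text{ for all }k\Big\}.$$
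This is the positive-definiteness condition of [4, 15].

To define typical parameters, fix $\rho>0$ and arbitrary centers with $\|\bar\theta_k\|\le L$. Let $\Pi$ be the law of
$$\theta_k=\bar\theta_k+\xi_k,\qquad \xi_1,\dots,\xi_K\ \text{ i.i.d. }N_d(0,\rho^2\Sigma^{-1}/d).$$
The perturbation of each mean reward has root mean square $\rho$. Positive-definiteness then holds automatically.

**Lemma 3.2.** *Assume (A.I) and (A.II). There are $\ell_*,c>0$, not depending on $d$, such that w.h.p. under $\Pi$, every parameter within distance $c$ of $\theta$ belongs to $\Theta_{\ell_*}$.*

*Proof.* See Appendix A.1. ∎

We write $\bar R_T=\int_{\Theta_\ell}R_T\,d\Pi$. To bound the regret at an individual parameter, we use the following variant of condition (C.V) in [15].

**(A.III)** For $\Delta=\theta_j-\theta_k$ with $j\ne k$, and all $v\in\mathbb R^d$, we have $E[|\Delta'X|\mathbf 1\{|\Delta'X|\le|v'X|\}]\le L\|v\|^2$.

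### 3.2. Regret analysis in every dimension

**Theorem 3.3.** *Assume (A.I) and (A.II), and fix $\ell\in(0,1]$. There are $c,C,\kappa>0$ such that the truncated rule has the following properties for all $d\ge1$, $S\ge0$ and $T\ge2$. Put $\Upsilon=S+d\log T+Te^{-c(S+d)}$.*

*(i) There is a set $\mathcal N$ with $\Pi(\mathcal N)\le Ce^{-cd}$, empty if $S\ge Cd$, such that for every $\theta\in\Theta_\ell\setminus\mathcal N$,*
$$\mathbb P_\theta\Big(W_t^{(k)}\succeq\kappa t\,\Sigma\ \text{ for all }k\text{ and all }t\ge C(S+d\log 2d)\Big)\ge1-Ce^{-c(S+d)}.$$

*(ii) If such a $\theta$ also satisfies (A.III), then $R_T(\theta)\le C\Upsilon$.*

*(iii) Without (A.III), $\bar R_T\le C\Upsilon$.*

*Proof.* See Section 4. ∎

By Lemma 3.2 and the Cauchy–Schwarz inequality, parameters outside $\Theta_{\ell_*}$ contribute at most $CTe^{-cd}$ to $\int R_T\,d\Pi$. Hence for $d\ge C\log T$, the plain greedy algorithm satisfies $\int R_T\,d\Pi\le Cd\log T$ with no margin or positive-definiteness assumption.

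### 3.3. Optimality of the rate and of the truncation time

**Theorem 3.4.** *Assume (A.I) and (A.II). If $\ell\le\ell_*$ and $d\ge C$, every admissible rule has $\bar R_T\ge cd\log(1+T/d)$.*

**Theorem 3.5.** *Let $K=2$, $d\ge3$ and $X=(1,Z')'$, with $Z$ uniform on $\{-1,1\}^{d-1}$. For every $\theta\in\Theta_\ell$, the truncated rule plays arm 2 only twice with probability at least $e^{-C(S+d)}$. Moreover, $R_T(\theta)\ge Te^{-C(S+d)}$ for $T\ge C(S+d)$.*

*Proofs.* See Section 5. ∎

The three theorems immediately give the following.

**Corollary 3.6.** *Assume (A.I) and (A.II), and let $\ell\le\ell_*$, $d\ge C$ and $T\ge d^2$.*

*(i) If $C\log T-d\le S\le d\log T$, the truncated rule has $\bar R_T\asymp d\log T$, which is the optimal order among all admissible rules.*

*(ii) If $S+d\le c\log T$, then in the setting of Theorem 3.5 it has $R_T(\theta)\ge\sqrt T$ for every $\theta\in\Theta_\ell$.*

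### 3.4. The exact threshold in fixed dimension

Call $\beta\in\mathbb R^d$ a *trap* for arm $k$ if $\beta'X\le\max_{j\ne k}\theta_j'X$ almost surely. Define
$$J(g)=-\log\Big(1-\frac1K+\frac1KE\,e^{-(g'X)^2/2\sigma^2}\Big),\qquad J_*=\min_k\ \inf_{\beta\text{ a trap for }k}J(\beta-\theta_k).$$

**Theorem 3.7.** *Fix an instance with $X=(1,Z')'$, where $Z$ has bounded support and a bounded Lebesgue density. Suppose each arm is uniquely optimal with positive probability. Then $0<J_*<\infty$, and as $S\to\infty$,*
$$\mathbb P_\theta(\text{some arm is played finitely often})=e^{-(J_*+o(1))S}.$$
*If $S=\lceil a\log T\rceil$, then $R_T(\theta)=O(\log T)$ for $a>1/J_*$, and $R_T(\theta)=T^{1-aJ_*+o(1)}$ for $0<a<1/J_*$.*

*Proof.* See Section 6. ∎

## 4. Upper bound for the truncated rule: proof of Theorem 3.3

In all remaining proofs we replace $X$ by $\Sigma^{-1/2}X$ and $\theta_k$ by $\Sigma^{1/2}\theta_k$. Then $E[XX']=I_d$, $\xi_k\sim N_d(0,\rho^2I_d/d)$, and the assumptions hold with a larger $L$. The ridge matrix becomes $V_t^{(k)}=D+W_t^{(k)}$, where $cI_d\preceq D\preceq CI_d$.

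Condition (A.I) gives
$$E|v'X|^q\le C_q\|v\|^q,\qquad Ee^{v'(X-EX)}\le e^{C\|v\|^2},\qquad\|E[Xf(X)]\|\le\|f\|_2.\tag{4.1}$$
By [17, Theorem 5.39], with probability at least $1-2e^{-x}$, the singular values of the matrix with rows $X_1',\dots,X_n'$ lie in
$$\big[\sqrt n-C\sqrt{d+x},\ \sqrt n+C\sqrt{d+x}\big].\tag{4.2}$$

Put $g_t^{(k)}=\hat\theta_t^{(k)}-\theta_k$ and $N_t^{(k)}=\sum_{s\le t:A_s=k}X_s\epsilon_s$, so that
$$V_t^{(k)}g_t^{(k)}=N_t^{(k)}-D\theta_k.\tag{4.3}$$
For fixed $v$, the following process is a mean-one martingale under $\mathbb P_\theta$:
$$\exp\big(v'N_t^{(k)}-\sigma^2v'W_t^{(k)}v/2\big).\tag{4.4}$$

First, we show that accuracy sustains itself. For constants $\varepsilon,\kappa$ fixed in the next lemma, call round $s$ *inaccurate* if $\max_k\|g_{s-1}^{(k)}\|>\varepsilon$, and let
$$\mathcal E_t=\{W_t^{(k)}\succeq\kappa tI_d\text{ for all }k\},\qquad\mathcal G_n=\bigcap_{t\ge n}\mathcal E_t.$$

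**Lemma 4.1.** *Assume (A.I). There are $p,\kappa,\varepsilon\in(0,1)$ and $C_0$ with the following property. For $\theta\in\Theta_\ell$ and $n\ge C_0d$, outside an event of $\mathbb P_\theta$-probability at most $Ce^{-cn}$, the event $\mathcal G_n$ occurs whenever at most $pn$ rounds in $(S,n]$ are inaccurate.*

Second, ridge regression predicts well on the arms actually played. Consider ridge estimators $\beta_t^{(k)}$ with penalties $\|\beta-\beta_0^{(k)}\|_{D_0}^2$, where $D_0\succeq cI_d$. Put
$$e_s=(\beta_{s-1}^{(A_s)}-\theta_{A_s})'X_s,\qquad Q_0=\sum_k\|\beta_0^{(k)}-\theta_k\|_{D_0}^2.$$

**Lemma 4.2.** *Assume (A.I). For $n\ge1$ and $x>0$, with $\mathbb P_\theta$-probability at least $1-3e^{-x}$,*
$$\sum_{s\le n}\mathbb E_\theta[\min(1,e_s^2)\mid\mathcal F_{s-1}]\le C(Q_0+d\log2n+x).$$

*Proofs.* See Appendices A.2 and A.3. ∎

The key lemma connects these two facts. Let $\mathbb P$ denote the joint law with $\theta\sim\Pi$, and put $\Lambda=\sigma^2d/\rho^2$. Given $\mathcal F_t$, the $\theta_k$ are independent Gaussian vectors, with means and covariances
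$$m_t^{(k)}=(W_t^{(k)}+\Lambda I_d)^{-1}(U_t^{(k)}+\Lambda\bar\theta_k),\qquad\sigma^2(W_t^{(k)}+\Lambda I_d)^{-1}\preceq\rho^2I_d/d.\tag{4.5}$$
Writing $(X,A)=(X_{t+1},A_{t+1})$, define
$$\gamma_t=\mathbb P_\theta\Big(|(\hat\theta_t^{(A)}-\theta_A)'X|>1\ \text{ or }\ |(m_t^{(A)}-\theta_A)'X|>1\ \Big|\ \mathcal F_t\Big).$$

**Lemma 4.3.** *Assume (A.I) and (A.II). For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for all $d$, $S$ and $t\ge\max(S,d)$,*
$$\mathbb P\big(\gamma_t\le\gamma,\ \max_k\|g_t^{(k)}\|>\varepsilon\big)\le C_\varepsilon e^{-c_\varepsilon d}.$$

*Proof.* See Subsection 4.1. ∎

*Proof of Theorem 3.3.* **Part (i).** If $S\ge C_0d$, apply Lemma 4.1 with $n=S$. The interval $(S,n]$ is empty, so $\mathbb P_\theta(\mathcal G_n^c)\le Ce^{-c(S+d)}$ for all $\theta\in\Theta_\ell$.

If $S<C_0d$, let $n=\lceil Md\log2d\rceil$ for a large constant $M$. Both $\hat\theta_t$ and $m_t$ are ridge estimators with $Q_0\le Cd$ on $\Theta_\ell$. By Lemma 4.2, w.h.p. $\sum_{t<n}\gamma_t\le Cd\log2n$. By Lemma 4.3 and a union bound over $t<n$, w.h.p. the number of inaccurate rounds in $(S,n]$ is then at most
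$$d+C\gamma^{-1}d\log2n.$$
This is at most $pn$ if $M$ is large, so Lemma 4.1 applies. In both cases we obtain
$$\int_{\Theta_\ell}\mathbb P_\theta(\mathcal G_n^c)\,d\Pi\le Ce^{-c(S+d)}.\tag{4.6}$$
Markov's inequality yields $\mathcal N$ in the second case.

**Parts (ii) and (iii).** For $\theta\in\Theta_\ell$ we have $\mathbb E_\theta[r_{t+1}\mid\mathcal F_t]\le C$. The first $n$ rounds therefore cost at most $C\min(n,T)\le C(S+d\log T)$. The events $\mathcal E_t^c$, for $t\ge n$, cost at most $CT\,\mathbb P_\theta(\mathcal G_n^c)$ in total. By (i) and (4.6), it suffices to bound the expectation of $r_{t+1}\mathbf 1_{\mathcal E_t}$ by $Cd/t$ for $t\ge n$.

Under (A.III), $\mathbb E_\theta[r_{t+1}\mid\mathcal F_t]\le C\sum_k\|g_t^{(k)}\|^2$. Since $\mathbb E_\theta\|N_t^{(k)}\|^2\le\sigma^2dt$, identity (4.3) proves (ii).

For (iii), write $X=X_{t+1}$ and work under $\mathbb P$. By (4.5), the difference $\delta^{(k)}=\hat\theta_t^{(k)}-m_t^{(k)}$ satisfies
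$$V_t^{(k)}\delta^{(k)}=\Lambda(m_t^{(k)}-\bar\theta_k)-Dm_t^{(k)}.\tag{4.7}$$
Hence $\mathbb E[\|\delta^{(k)}\|\mathbf 1_{\mathcal E_t}]\le Cd/t$.

Let $f_{jk}=(\theta_j-\theta_k)'X$, and let $M_{jk}$ be its posterior mean. On $\mathcal E_t$ its posterior variance is at most $s^2=2\sigma^2\|X\|^2/(\kappa t)$. Compare $A_{t+1}$ with the arm of largest posterior mean. With an independent standard normal $G$, this gives, on $\mathcal E_t$,
$$\mathbb E[r_{t+1}\mid\mathcal F_t,X]\le2\max_k|X'\delta^{(k)}|+\sum_{j\ne k}E_G(s|G|-|M_{jk}|)_+.$$
The first term contributes at most $Cd/t$.

Given $X\ne0$, the prior law of $f_{jk}$ is Gaussian with standard deviation at least $\tau=\rho\|X\|/\sqrt d$. Thus, for $y\ge0$,
$$\mathbb P(|M_{jk}|\le y,\ \mathcal E_t\mid X)\le2\,\mathbb P(|f_{jk}|\le y+s\mid X)\le C(y+s)/\tau.$$
Taking $y=s|G|$, the second term contributes at most $Cs^2/\tau\le Cd/t$. ∎

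### 4.1. Proof of Lemma 4.3

The strategy is as follows. The first $d$ rounds give each arm information of order $d$ in any one prescribed direction. When $\gamma_t$ is small, the error $g_t^{(k)}$ is close to one of only $e^{o(d)}$ directions. A union bound would then finish the proof if no later data were used. Later observations are chosen adaptively, however, and can bias least squares [9]. We control their effect through the posterior mean.

**Lemma 4.4.** *There is $c_0>0$ such that, for all $\theta$, $S$, $k$ and unit vectors $v$,*
$$\mathbb P_\theta(v'W_d^{(k)}v<c_0d)\le Ce^{-c_0d}.$$

*Proof.* See Appendix A.4. ∎

The next two lemmas use an exponential tilt. For $a\ge1$, let
$$\psi_z(x)=\exp\big(az'x-a^2\rho^2\|x\|^2/2d\big),\qquad \mathcal R(z)=E_X[X\psi_z(X)]-EX-az.$$
If $z\sim N_d(0,\rho^2I_d/d)$, then $E\psi_z(x)=1$ and $E\|\psi_z\|_2^2\le C_a$.

Note that $\mathcal R(z)=E_X[X(\psi_z(X)-1-az'X)]$. The covariance of $\psi_z(x)-1-az'x$ at two points $x,y$ is $e^w-1-w$, where $w=a^2\rho^2x'y/d$. Since $|w|\le C_a$ on the support, (4.1) gives
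$$E\|\mathcal R(z)\|^2\le C_ad^{-2}E|X_1'X_2|^3\le C_ad^{-1/2}.\tag{4.8}$$

Fix an arm $k$. Let $H(x)=1+\max_j(\theta_j-\theta_k)'x\ge1$, and define
$$\mathcal T_\gamma=\{u:\|u\|\le1,\ P_X(u'X>H(X))\le\gamma\}.$$

**Lemma 4.5.** *For every $\eta\in(0,1)$ there is $\gamma>0$ such that, if $d\ge C_\eta$ and $\max_j\|\xi_j\|\le2\rho$, the set $\mathcal T_\gamma$ has an $\eta$-net with at most $e^{\eta^2d}$ points.*

*Proof.* Fix $\theta$, and take a fresh $z$ as above. For $u\in\mathcal T_\gamma$, Hölder's inequality gives
$$au'z\le E_X[u'X\psi_z]+1+\|\mathcal R(z)\|\le E_X[H\psi_z]+C\gamma^{1/4}\|\psi_z\|_2+1+\|\mathcal R(z)\|.$$
Since $E_XH\le C$, it follows that
$$E\sup_{u\in\mathcal T_\gamma}u'z\le C/a+C_a(\gamma^{1/4}+d^{-1/4}).$$
By Sudakov's inequality [18, Section 7.4], the $\eta$-covering number $N$ satisfies $\eta\sqrt{\log N}\le C\sqrt d\,E\sup_uu'z$. Choose $a$ large, then $\gamma$ small and $d$ large. ∎

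Now fix $t\ge\max(S,d)$, and abbreviate
$$m_j=m_t^{(j)},\quad\mu=m_k-\bar\theta_k,\quad\zeta=\theta_k-m_k,\quad\delta=\hat\theta_t^{(k)}-m_k,\quad g=\delta-\zeta.$$
By (4.5) and Gaussian concentration, w.h.p.
$$\max_j\|\xi_j\|\le2\rho,\qquad\|\zeta\|\le2\rho,\qquad\|\mu\|\le4\rho.\tag{4.9}$$
Because round $t+1$ is greedy, the following inequalities hold outside a set of $P_X$-measure at most $\gamma_t$:
$$x'\hat\theta_t^{(k)}\le1+\max_j\theta_j'x,\qquad x'\hat\theta_t^{(k)}\le2+\max_jm_j'x.\tag{4.10}$$

**Lemma 4.6.** *For every $\eta\in(0,1)$ there is $\gamma>0$ such that, w.h.p. under $\mathbb P$,*
$$\gamma_t\le\gamma\quad\Longrightarrow\quad\|\delta\|^2_{V_t^{(k)}}\le\eta d(1+\|\delta\|).$$

*Proof.* Define
$$F(\xi)=\big\|E_X[X\psi_{\xi_k}]-a\xi_k\big\|+E_X\Big[\Big(2+|\bar\theta_k'X|+\sum_{j\ne k}|\theta_j'X|\Big)\psi_{\xi_k}\Big].$$
By (4.8) and independence across arms, $\mathbb EF^2\le C_a$, and $\mathbb EF\le C$ for $d\ge C_a$. Here $C$ does not depend on $a$.

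On the convex set $\{\max_j\|\xi_j\|\le2\rho\}$, the function $F$ is $C_a$-Lipschitz, because (4.1) gives $\|\psi_z-\psi_{\tilde z}\|_2\le C_a\|z-\tilde z\|$ there. Compose $F$ with the projection onto this set. The result equals $F$ w.h.p., and has median at most $4C$. Gaussian concentration shows that $F\le4C+1$ w.h.p. By the Cauchy–Schwarz inequality,
$$\mathbb E[F\mathbf 1\{F>4C+1\}]\le C_ae^{-c_ad}.$$
Markov's inequality then gives $\mathbb E[F\mid\mathcal F_t]\le4C+2$ w.h.p.

Let $\bar\psi(x)=\mathbb E[\psi_{\xi_k}(x)\mid\mathcal F_t]$. By Jensen's inequality and posterior independence, w.h.p.
$$\big\|E_X[X\bar\psi]-a\mu\big\|+E_X\Big[\Big(2+|\bar\theta_k'X|+\sum_{j\ne k}|m_j'X|\Big)\bar\psi\Big]\le C.\tag{4.11}$$
The covariance bound in (4.5) gives $\bar\psi(x)\le e^{a\mu'x}$. Hence $(\mu'x)_-\bar\psi(x)\le1$, and $\|\bar\psi\|_2\le C_a$ under (4.9).

The second inequality in (4.10) implies
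$$\delta'x\le2+|\bar\theta_k'x|+\sum_{j\ne k}|m_j'x|+(\mu'x)_-.$$
Integrate against $\bar\psi$, using Hölder's inequality on the exceptional set. Together with (4.11), this yields
$$a\,\delta'\mu\le E_X[\delta'X\,\bar\psi]+C\|\delta\|\le(C+C_a\gamma^{1/4})(1+\|\delta\|).$$
Finally, (4.7) gives $\|\delta\|^2_{V_t^{(k)}}\le\Lambda\,\delta'\mu+C\|\delta\|$. Choose $a$ large, then $\gamma$ small and $d$ large. ∎

*Proof of Lemma 4.3.* Fix $\eta\in(0,1)$ with $\eta^2\le c_0/2$, and choose $\gamma$ as in Lemmas 4.5 and 4.6. The constants $C$ below do not depend on $\eta$. Write $W=W_d^{(k)}$ and $N=N_d^{(k)}$, which involve only the first $d$ rounds.

*Step 1: uniform bounds on $\mathcal T_\gamma$.* By (4.2) and a chi-square bound, w.h.p. $\|W\|\le Cd$ and $\sum_{s\le d}\epsilon_s^2\le Cd$. Consequently,
$$|v'N|\le C\sqrt d\,\|v\|_W\ \text{ for all }v,\qquad\|N\|\le Cd.\tag{4.12}$$

Given $\theta$, the net in Lemma 4.5 is deterministic. For each net point $u$, (4.4) with $v=\eta u$ gives $u'N\le\eta\sigma^2\|u\|_W^2/2+2\eta d$ with probability at least $1-e^{-2\eta^2d}$. Lemma 4.4 gives $\|u\|_W^2\ge c_0d\|u\|^2$ with probability at least $1-Ce^{-c_0d}$. Take a union bound and approximate by the net. We find that w.h.p.
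$$u'N\le C\eta d,\qquad\|u\|\le C\|u\|_W/\sqrt d+C\eta\qquad\text{for all }u\in\mathcal T_\gamma.\tag{4.13}$$

*Step 2: a posterior bound.* The vector $b=U_d^{(k)}-Wm_k=N+W\zeta$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector $\zeta$ is centered Gaussian with covariance at most $\rho^2I_d/d$. Thus w.h.p.
$$\zeta'b\le\eta\|b\|\le C\eta d.\tag{4.14}$$

*Step 3: conclusion.* Suppose $\gamma_t\le\gamma$, and put $r=\max(1,\|g\|)$. By (4.10), $u=g/r$ belongs to $\mathcal T_\gamma$. By Lemma 4.6 and (4.9), $\|\delta\|_W^2\le C\eta dr$. Since $g=\delta-\zeta$ and $W\zeta=b-N$, bounds (4.12)–(4.14) give
$$\|\zeta\|_W^2=g'N-\delta'N+\zeta'b\le C\eta dr+Cd\sqrt{\eta r}+C\eta d\le C\sqrt\eta\,dr.$$
Hence $\|g\|_W^2\le C\sqrt\eta\,dr$, and (4.13) yields $\|u\|\le C\eta^{1/4}$. Choose $\eta$ so that this is at most $\varepsilon$. Then $\|u\|<1$, so $r=1$ and $\|g\|\le\varepsilon$. A union bound over $k$ completes the proof. ∎

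## 5. Lower bounds: proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Fix $t$. For large $d$, with probability at least $1/2$,
$$\Big\|\sum_{s<t}X_sX_s'\Big\|\le C(t+d),\qquad\|X_t\|^2\ge d/L,\qquad\max_k|\bar\theta_k'X_t|\le C.$$
Condition on such contexts. The values $f_k=\theta_k'X_t$ are independent Gaussians with bounded means and common variance $\tau^2\asymp1$.

Even given all potential rewards before time $t$, their posterior variances are at least $s^2=cd/(t+d)$. Take $c$ so small that $s^2\le\min(1,\tau^2/2)$. On an extended probability space we can then write $f_k=M_k+sG_k$. Here the $M_k$ are independent Gaussians with variance $\tau^2-s^2$, and the $G_k$ are i.i.d. standard normal, independent of $(M,A_t)$.

Let $j$ be the first element of $\{1,2\}\setminus\{A_t\}$. With probability at least $cs$, all of the following hold:

- $M_1\in[0,1]$ and $|M_2-M_1|\le s$;
- $M_k\in[-2,-1]$ for $k\ge3$;
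- $G_j\in[2,3]$, and $G_k\in[-1,0]$ for $k\ne j$.

In that case $r_t\ge s$, and the event $\mathcal D=\{|f_1-f_2|\le5s,\ \max_k|f_k|\le5\}$ occurs. Note that $\mathbb P(\mathcal D)\le Cs$.

Given $f$ with $\max_k|f_k|\le5$, the parameter is distributed as a draw from $\Pi$ in which the component of each $\xi_k$ along $X_t$ is replaced by one of length at most $C/\sqrt d$. The replaced components are smaller than any fixed constant w.h.p. Lemma 3.2 therefore gives $\mathbb P(\mathcal D,\ \theta\notin\Theta_\ell)\le Cse^{-cd}$. For large $d$ it follows that $\mathbb E[r_t\mathbf 1\{\theta\in\Theta_\ell\}]\ge cs^2$. Summing over $t$ completes the proof. ∎

*Proof of Theorem 3.5.* Let $\tilde\theta_n$ be the ridge estimate computed from $(X_s,Y_s^{(1)})$ for $3\le s\le n+2$. We first show that, for a constant $b_0$,
$$\mathbb P_\theta\big(|\tilde\theta_n'X_{n+3}|\le b_0\sqrt d\ \text{ for all }n\ge0\big)\ge e^{-Cd}.\tag{5.1}$$

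By (4.2) and a chi-square bound, for $n_0\ge Cd$ we have $\|\tilde\theta_n\|\le C$ for all $n\ge n_0$, with probability at least $1-Ce^{-c_1n_0}$.

For $n<n_0$, require $|\epsilon^{(1)}_{n+3}|\le R$ and $|\tilde\theta_n'X_{n+3}|\le R\|\tilde\theta_n\|$. By Chebyshev's inequality, each step has conditional probability at least $e^{-c_1/2}$ if $R$ is a large constant. These requirements imply $\|\tilde\theta_n\|\le\|\theta_1\|+R\sqrt{n_0/\lambda}$. The two events intersect with probability at least $e^{-c_1n_0/2}-Ce^{-c_1n_0}$. Taking $n_0$ to be a large multiple of $d$ proves (5.1).

Next, require $Z_2=-Z_1$ and $Y_1^{(2)},Y_2^{(2)}\in[-b\sqrt d-1,-b\sqrt d]$. This has probability at least $e^{-C_bd}$. At a further factor of at least $2^{-(S+1)}$, require that $A_1=2$, that $B_2=2$ if $S\ge2$, and that $B_s=1$ for $3\le s\le S$. If $S\le1$, we still have $A_2=2$, since $Y_1<0$ and $X_1'X_2=2-d<0$.

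If both rewards were exactly $-b\sqrt d$, the fitted function for arm 2 would be the constant $-2b\sqrt d/(2+\lambda)$. The permitted deviations change each prediction by at most $\sqrt{d/\lambda}$. For a large constant $b$, arm 2 thus predicts less than $-b_0\sqrt d$ at every context. On the independent event in (5.1), it is never played again. This proves the first claim.

Finally, $P(X\in\mathcal U_\ell^{(2)})\ge\ell$. By Hoeffding's inequality, at least $cT$ of the contexts $X_3,\dots,X_T$ lie in this set, except with probability $Ce^{-cT}$. For $T\ge C(S+d)$ this exception has less than half the probability just obtained, and the regret bound follows. ∎

## 6. The exact threshold: proof of Theorem 3.7

In this section constants may depend on the instance. The hypotheses imply (A.I), and $\theta\in\Theta_\ell$ for some $\ell$. Each $\theta_j-\theta_k$ has a nonzero slope, so boundedness of the support and density gives (A.III).

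The function $J$ is continuous, positive away from zero, and smaller than $J_\infty=-\log(1-1/K)$. It tends to $J_\infty$ as $\|g\|\to\infty$. The traps for arm $k$ form a closed nonempty set that does not contain $\theta_k$. Hence $J_*$ is attained, and $0<J_*<J_\infty$.

**Upper bound.** Fix $\eta\in(0,J_*)$ and the compact set $\mathcal C=\{g:J(g)\le J_*-\eta\}$. Let $n=MS$, for a large integer $M$. We claim that
$$\mathbb P_\theta\big(g_t^{(k)}\notin\mathcal C\text{ for some }k\text{ and }t\in[S,n]\big)\le e^{-(J_*-\eta-o(1))S}.\tag{6.1}$$

Except with probability $Ce^{-cn^2}$, all noises up to time $n$ are at most $n$ in absolute value. Then $\|N_t^{(k)}\|$ and $\|g_t^{(k)}\|$ are at most $Cn^2$. Take an $n^{-5}$-net inside $\{g\notin\mathcal C:\|g\|\le Cn^2\}$, with $n^{O(1)}$ points.

Suppress $k$. By (4.3), $g_t'N_t\ge\|g_t\|_{W_t}^2-C$. If $g_t\notin\mathcal C$, the same inequality holds for a nearby net point $h$. The martingale (4.4) with $v=h/\sigma^2$ then exceeds $c\exp(\|h\|^2_{W_S}/2\sigma^2)$. Apply Ville's inequality conditionally on $(X_s,B_s)_{s\le S}$. This event has probability at most
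$$C\,E\exp(-\|h\|_{W_S}^2/2\sigma^2)=Ce^{-SJ(h)}.$$
A union bound proves (6.1).

For $\beta=(\beta_1,\dots,\beta_K)$, define
$$\Gamma(\beta)=E_X\min_{k\in\arg\max_j\beta_j'X}\min\{1,((\beta_k-\theta_k)'X)^2\}.$$
By Fatou's lemma, $\Gamma$ is lower semicontinuous. If $\Gamma(\beta)=0$, then almost surely some maximizing arm $j$ has $\beta_j=\theta_j$, because hyperplanes have probability zero. In that case every $\beta_k\ne\theta_k$ is a trap. By compactness, there is $\gamma>0$ such that $\Gamma(\beta)\ge\gamma$ whenever all $\beta_k-\theta_k$ lie in $\mathcal C$ and $\max_k\|\beta_k-\theta_k\|\ge\varepsilon$.

Apply Lemma 4.2 with $x=J_*S$. Outside the exceptional events, at most $C(S+\log n)/\gamma\le pn$ rounds in $(S,n]$ are inaccurate. For large $M$, Lemma 4.1 then gives
$$\mathbb P_\theta(\mathcal G_n^c)\le e^{-(J_*-\eta-o(1))S}.$$
As in Theorem 3.3(ii), $R_T(\theta)\le C(n+\log T+T\,\mathbb P_\theta(\mathcal G_n^c))$. Since $\eta$ is arbitrary, all the upper bounds follow.

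**Lower bound.** Take an arm $k$ and a trap attaining $J_*$. Lower its intercept by $3\eta$, where $0<\eta<\ell/2$. Call the result $\beta$, and put $g=\beta-\theta_k$. Tilt each of the first $S$ rounds by the density $e^{J(g)+\Psi_s}$, where
$$\Psi_s=\mathbf 1\{B_s=k\}\,g'X_s(\epsilon_s-g'X_s)/\sigma^2.$$
Under the tilt, the law of $(X_s,B_s)$ is equivalent to the original one. Given this pair, $\epsilon_s$ is $N(\mathbf 1\{B_s=k\}g'X_s,\sigma^2)$, so $\Psi_s$ has mean zero.

By the law of large numbers and a change of measure, there is $c_1>0$ with the following property. For any $\eta'>0$, with $\mathbb P_\theta$-probability at least $e^{-(J(g)+o(1))S}$:

- $|(\hat\theta_S^{(k)}-\beta)'x|\le\eta$ throughout the support;
- $W_S^{(j)}\succeq c_1SI_d$ and $\|N_S^{(j)}\|\le\eta'S$ for all $j\ne k$.

Given $\mathcal F_S$, with probability tending to one, for all $t\ge S$ and $j\ne k$,
$$\|N_t^{(j)}-N_S^{(j)}\|\le\eta't,\qquad c_1SI_d+\sum_{S<s\le t}X_sX_s'\mathbf 1\{X_s\in\mathcal U_\ell^{(j)}\}\succeq c_2tI_d.$$
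The first bound follows from Doob's inequality on dyadic intervals. The second follows from the strong law, with $c_2>0$ independent of $\eta'$.

Take $\eta'$ small and $S$ large, and argue by induction on $t$. If $W_t^{(j)}\succeq c_2tI_d$ for all $j\ne k$, then (4.3) shows that these arms predict within $\eta$ throughout the support. So in round $t+1$ arm $k$ is not played, and arm $j$ is played on $\mathcal U_\ell^{(j)}$. This preserves the bound on $W^{(j)}$.

Thus arm $k$ is never played after time $S$. By the law of large numbers for the visits to $\mathcal U_\ell^{(k)}$, we also get $R_T(\theta)\ge cTe^{-(J(g)+o(1))S}$ when $S=\lceil a\log T\rceil$. Letting $\eta\downarrow0$ completes the proof. ∎

## 7. Conclusion

For typical parameters, exploration rounds and covariates are interchangeable up to constants: pure exploitation attains the optimal rate once $S+d$ is a sufficiently large multiple of $\log T$. Covariate diversity is not needed for this.

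It remains open whether the exceptional set in Theorem 3.3 can be removed when $S<Cd$, and whether Gaussian noise can be relaxed. Our constants also deteriorate quickly with $K$ and $1/\rho$, and we have not tried to optimize them.

## Appendix A. Proofs of the remaining lemmas

### A.1. Proof of Lemma 3.2

Let $\mathcal B=\{x:\|x\|^2>d/L,\ \max_j|\bar\theta_j'x|\le R\}$. For a large constant $R$ and large $d$, (A.II) and (4.1) give $E[XX'\mathbf 1_{\mathcal B}]\succeq\frac34I_d$.

For $x\in\mathcal B$, the vector $G(x)=(\sqrt d\,\xi_j'x/(\rho\|x\|))_{j\le K}$ is standard normal. Fix $k$, put $b=(2R+2)\sqrt L/\rho$, and let
$$\mathcal Q=\{z:z_k\in[b,b+1],\ z_j\in[-1,0]\text{ for }j\ne k\}.$$
If $x\in\mathcal B$ and $G(x)\in\mathcal Q$, then $x\in\mathcal U_1^{(k)}$.

Choose a nonzero smooth $\chi\ge0$ supported in $\mathcal Q$. The form $E[\chi(G)q_1(G)q_2(G)]$ is an inner product on polynomials of degree at most two. Hence there is such a polynomial $q_0$ for which $\phi=\chi q_0$ satisfies $E[\phi(G)q(G)]=Eq(G)$ for all of them.

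The Hermite expansion of $\phi-1$ therefore starts at degree three. By Mehler's formula,
$$\big|E[(\phi(G(x))-1)(\phi(G(y))-1)]\big|\le C|x'y|^3/d^3,\qquad x,y\in\mathcal B.$$
Set $\Xi(\xi)=E_X[XX'\mathbf 1_{\mathcal B}(\phi(G(X))-1)]$. Its expected squared Frobenius norm is at most $Cd^{-3}E|X_1'X_2|^5\le Cd^{-1/2}$.

By (4.1), the operator norm $\|\Xi(\xi)\|$ is $C$-Lipschitz in $\xi$. Gaussian concentration shows that w.h.p. $\|\Xi\|\le1/4$ throughout a ball of constant radius about $\xi$. Throughout that ball,
$$\|\phi\|_\infty\,E_X\big[XX'\mathbf 1\{X\in\mathcal U_1^{(k)}\}\big]\succeq E_X[XX'\mathbf 1_{\mathcal B}\,\phi(G(X))]\succeq\tfrac12I_d.$$
Take a union bound over $k$, and use that $\max_j\|\xi_j\|\le2\rho$ w.h.p. ∎

### A.2. Proof of Lemma 4.1

By the Paley–Zygmund inequality, there is $p>0$ such that the event
$$\{B_s=k,\ X_s\in\mathcal U_\ell^{(k)},\ (v'X_s)^2\ge\ell/2\}\tag{A.1}$$
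has probability at least $4p$, for every $k$ and unit $v$. Put $\kappa=p\ell/2$, and choose $\varepsilon$ with $4K\varepsilon^2/\ell^2\le p/2$. For $t\ge C_0d$, each of the following fails with probability at most $Ce^{-ct}$.

(a) *For all $k$ and $v$, event (A.1) occurs in at least $3pt$ rounds $s\le t$.* These events form a class of VC dimension $O(d)$. The uniform deviation of their counts has mean at most $C\sqrt{dt}$ [18, Section 8.3], and the bounded differences inequality applies.

(b) *At most $pt$ accurate rounds $s\le t$ have $\max_k|X_s'g_{s-1}^{(k)}|>\ell/2$.* This follows from Chebyshev's and Azuma's inequalities.

(c) *For all $k$, $\|N_t^{(k)}\|+\|D\theta_k\|\le\varepsilon\kappa t$.* Apply (4.4) with $v=\omega u$, for $u$ in a $1/2$-net of the unit sphere. With probability at least $1-5^de^{-\omega^2t}$, this gives $\|N_t^{(k)}\|\le\omega\sigma^2\|W_t^{(k)}\|+2\omega t$. Use (4.2) and take $\omega$ small.

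Suppose (a)–(c) hold for all $t\ge n$. If at most $pt$ rounds in $(S,t]$ are inaccurate, then arm $k$ is played in at least $pt$ of the rounds counted in (a). Thus $\mathcal E_t$ occurs. By (4.3) and (c), round $t+1$ is accurate. Induction from $t=n$ completes the proof. ∎

### A.3. Proof of Lemma 4.2

Here let $V_s^{(k)}=D_0+W_s^{(k)}$. Put
$$Q_s=\sum_k\|\beta_s^{(k)}-\theta_k\|^2_{V_s^{(k)}},\qquad w_s=X_s'(V_{s-1}^{(A_s)})^{-1}X_s,\qquad u_s=\frac{w_s}{1+w_s}.$$
The Sherman–Morrison formula gives
$$Q_s-Q_{s-1}=\frac{2e_s\epsilon_s-e_s^2}{1+w_s}+u_s\epsilon_s^2.$$
Exponential supermartingales with parameter $1/(4\sigma^2)$ show that each of
$$\sum_{s\le n}\frac{2e_s\epsilon_s}{1+w_s}\le\frac12\sum_{s\le n}\frac{e_s^2}{1+w_s}+4\sigma^2x,\qquad\sum_{s\le n}u_s\epsilon_s^2\le2\sigma^2\sum_{s\le n}u_s+4\sigma^2x$$
fails with probability at most $e^{-x}$. Moreover,
$$\sum_{s\le n}u_s\le\sum_k\log\frac{\det V_n^{(k)}}{\det D_0}\le Cd\log2n.$$
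Since $Q_n\ge0$ and $\min(1,e_s^2)\le e_s^2/(1+w_s)+u_s$, the stated bound holds for $\sum_s\min(1,e_s^2)$.

Finally, a $[0,1]$-valued variable $Z$ satisfies $Ee^{-Z}\le e^{-EZ/2}$. Hence, with probability at least $1-e^{-x}$, the sum of conditional expectations is at most $2\sum_s\min(1,e_s^2)+2x$. ∎

### A.4. Proof of Lemma 4.4

*Step 1: one linear combination.* Let $\mathcal A$ be a fixed set with $P(X\in\mathcal A)\ge p>0$. Let $\alpha\in\mathbb R^n$ be a unit vector, where $n\le d$. Put
$$\tilde X_i=X_i-EX,\qquad Z=\sum_i\alpha_i\tilde X_i,\qquad h=D^{-1}Z/\sqrt d.$$
We claim that there is $q=q(p)\in(0,p)$ such that w.h.p.
$$P_X(X\in\mathcal A,\ h'X\ge q)\ge q.\tag{A.2}$$

Let $M=D^{-1}E[XX'\mathbf 1_{\mathcal A}]D^{-1}$. Then $\|M\|\le C$, and (A.II) applied to $I_d$ gives $\operatorname{tr}M\ge c_pd$ for large $d$. Applying (A.II) to $M/C$, we get $\min_i\tilde X_i'M\tilde X_i\ge c_pd$ w.h.p.

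Consider the off-diagonal sum $\Omega=\sum_{i\ne j}\alpha_i\alpha_j\tilde X_i'M\tilde X_j$. It equals $4E_I[Z_I'MZ_{I^c}]$, where $I$ is a uniformly random subset of $[n]$ and $Z_I$ is the corresponding partial sum. By (4.1), with $G$ standard normal in $\mathbb R^d$ and $0\le b\le c$,
$$Ee^{b\|Z_I\|^2}=Ee^{\sqrt{2b}\,G'Z_I}\le Ee^{Cb\|G\|^2}\le e^{Cbd}.$$
Jensen's inequality and the independence of $Z_I$ and $Z_{I^c}$ then give $Ee^{s\Omega}\le e^{Cs^2d}$ for $|s|\le c$. So $|\Omega|/d$ is smaller than any fixed constant w.h.p. It follows that w.h.p. $Z'MZ\ge c_pd$ and $\|Z\|\le C\sqrt d$.

Thus $Y=h'X\,\mathbf 1_{\mathcal A}(X)$ satisfies $E_XY^2\ge c_p$ and $E_XY^4\le C$. By Hölder's inequality, $E_X|Y|\ge b_p$ for a constant $b_p>0$. On the other hand, $E_XY$ is a centered subgaussian variable with variance proxy $C/d$, so $E_XY\ge-b_p/2$ w.h.p. Hence $E_XY_+\ge b_p/4$, and the Paley–Zygmund inequality proves (A.2).

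*Step 2: one combination for each arm.* Let $\mathcal A_0=\{x:|v'x|\ge1/2\}$, which has probability at least $c$. Fix $t\le d$, a partition of $[t]$ into blocks $I_1,\dots,I_K$, and a unit coefficient vector on each nonempty block. The corresponding vectors $h_j$ are independent.

Apply Step 1 to the blocks in turn, conditioning on earlier blocks and shrinking $\mathcal A$ each time. For constants $q_*,c_1>0$, with probability at least $1-Ce^{-c_1d}$,
$$P_X\big(X\in\mathcal A_0,\ h_j'X\ge q_*\text{ whenever }I_j\ne\emptyset\big)\ge q_*.$$

*Step 3: all combinations.* Take a union bound over $t\le\omega d$, all partitions, and coefficient vectors in $\omega$-nets. There are at most $(d+1)(3K/\omega)^{\omega d}$ choices, which is at most $Ce^{c_1d/2}$ for small $\omega$.

By (4.2), w.h.p. replacing a net point by a nearby unit vector and removing the centering changes each $h_j$ by at most $C\sqrt\omega$. By Chebyshev's inequality, for a small enough constant $\omega$, w.h.p.
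$$P_X\big(X\in\mathcal A_0,\ h_j'X\ge0\text{ for all }j\big)\ge q_*/2\tag{A.3}$$
holds simultaneously for all $t\le\omega d$, all partitions, and all $h_j\in D^{-1}\operatorname{span}\{X_i:i\in I_j\}$.

*Step 4: the algorithm.* Take $I_j=\{s\le t:A_s=j\}$. Since $D\hat\theta_t^{(j)}=U_t^{(j)}-W_t^{(j)}\hat\theta_t^{(j)}$, we may use (A.3) with $h_k=\hat\theta_t^{(k)}$ and $h_j=-\hat\theta_t^{(j)}$ for $j\ne k$. On the event in (A.3), arm $k$ is a maximizer. Hence w.h.p., for all $t<\omega d$, whether round $t+1$ is greedy or exploratory,
$$\mathbb P_\theta(A_{t+1}=k,\ X_{t+1}\in\mathcal A_0\mid\mathcal F_t)\ge q_*/2K.$$
By Azuma's inequality, w.h.p. there are at least $cd$ such rounds. Each adds at least $1/4$ to $v'W_d^{(k)}v$. ∎
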